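# The Price of Order-Insensitivity in Sequential Federated Learning with Parallel Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequential Federated Learning (SFL) can need far fewer rounds than Parallel Federated Learning (PFL), but its result depends on the order of the clients. SPFL, proposed by Liang et al., aims to keep the speed and remove the dependence by aggregating chains that start from every client. We determine how far any first-order method can succeed in this aim.

Consider $M$ non-convex $L$-smooth clients with initial gap $\mathcal B$, exact gradients, and a fresh random order in each round. Let $T=L\mathcal B/\varepsilon^2$. Finding an $\varepsilon$-stationary point takes $\Theta(T)$ parallel rounds but only $O(1+T/M^{1/3})$ sequential rounds. We prove that if two runs with different orders must return nearby models, the optimal dimension-free number of rounds is
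$$\Theta\big(1+T/\log M\big),$$
with or without the aggregation of SPFL. The lower bound allows a shared random seed, arbitrary aggregation rules, and any finite amount of local work. With substantially fewer rounds, two successful runs return nearly orthogonal models. A polynomial speed-up returns only with exponentially many aggregated orders. For convex objectives, a single order per round suffices.

## 1 Introduction

Federated learning trains one model on data that stay with their owners. In PFL, clients work simultaneously and a server combines their results [2]. In SFL, each client continues from its predecessor [3], so one round contains many dependent updates. This is the source of its speed.

Liang et al. [1] identify the accompanying defect, *update order sensitivity*: the same clients, visited in another order, produce another model. Their method SPFL runs all $M$ cyclic shifts of an order and averages the results. They prove convergence rates and give examples of sensitivity, but they do not bound the sensitivity of the trained model. Their motivating question therefore remains open: **can a method be as fast as sequential training and as insensitive to order as parallel training?**

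Sampling noise plays no part in this question. Every client is visited in every round and returns exact gradients. A chain can simply add these gradients, which gives gradient descent and no sensitivity at all. The issue is how much more can be done in a round.

We show that, in the non-convex case, one round is worth $\Theta(\log M)$ gradient steps. Our contributions are as follows:

- **A lower bound for all algorithms and schedules.** We bound the correlation of two runs by one combinatorial parameter of the schedule (Theorem 2). It shows that the $M$ chains of SPFL save at most a constant factor in rounds over a single chain.
- **A matching algorithm.** It reproduces the gradient descent trajectory $\Omega(\log M)$ times faster than gradient descent does (Theorem 1).
- **The boundary of the phenomenon.** Polynomial savings in $M$ are possible if sensitivity is tolerated, if the objective is convex, or if exponentially many orders are aggregated (Theorem 3). That many orders are also necessary (Corollary 1).

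## 2 Related Work

### 2.1 Parallel and Sequential Federated Learning

Without similarity assumptions, the parallel round complexity of non-convex optimization is $\Theta(T)$ [8, 12]. Li and Lyu [3] give sharp convex rates for SFL. When clients can be sampled freely, variance reduction saves a factor $\sqrt M$ [15, 16], and this is optimal [17]. None of these results constrains which stationary point is returned.

### 2.2 Order Sensitivity and Reproducibility

The closest work on order sensitivity is by Nguyen, Phan and Kalagnanam [4]. They show that averaging an order with its reversal reduces the sensitivity of *one epoch* from second to third order in the step size. We study the *final model*, over all algorithms. Summers and Dinneen [18] document experimentally how training amplifies small perturbations.

Ahn et al. [5] introduced the distance between two runs as a measure of reproducibility, and bounded it for convex problems with inexact oracles. Sharing a seed between runs comes from replicable learning [6, 7], where the data are resampled. In our setting the data and the oracle are identical in both runs, and only the order changes.

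### 2.3 Techniques

Our schedules are random versions of the oracle graphs of [10]. The lower bound uses chains split between clients by parity [9], and random rotations with a soft projection [8, 11]. To our knowledge, its chain of positive semidefinite tensor squares and its percolation estimate are new. Lemma 2 is built from classical logarithmic cutoffs. The matching algorithm combines parallel-in-time iteration [13] with the SVRG estimator [14]. Theorem 3 adapts the analysis of SARAH and SPIDER [15, 16].

## 3 Method

### 3.1 Preliminaries

Let $M\ge2$ and $\mathcal L=\frac1M\sum_{m=1}^M\mathcal L_m$ on $\mathbb R^d$. The class $\mathcal F(L,\mathcal B)$ contains the instances, in every dimension, in which each $\nabla\mathcal L_m$ is $L$-Lipschitz and $\mathcal L(0)-\inf\mathcal L\le\mathcal B$. A point $w$ is *$\varepsilon$-stationary* if $\|\nabla\mathcal L(w)\|\le\varepsilon$. We write $\mathcal L_I$ for the average over a set $I$ of clients. The letters $c,C$ denote positive absolute constants.

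**Schedules.** A *schedule* $S$ is a finite partially ordered set of *visits*. Each visit $\nu$ has a client $m(\nu)$, and $\nu'\prec\nu$ means that information can flow from $\nu'$ to $\nu$. The schedule is drawn from a finitely supported law that the algorithm does not control.

In a schedule with $R\ge1$ rounds, all visits of a round precede all visits of the next. Unless stated otherwise, rounds are independent and have one of the following forms:

- **PFL:** $M$ incomparable visits, one for each client.
- **SFL:** one chain that follows a uniformly random permutation.
- **SPFL:** $M$ separate chains that follow the cyclic shifts of a uniformly random permutation.
- **$W$ orders:** $W$ separate chains, each following a uniformly random permutation, with any joint law.

**Algorithms.** An algorithm knows the parameters, the dimension, the whole schedule and a random seed $\omega$. At visit $\nu$ it makes up to $K$ adaptive queries for the value and gradient of $\mathcal L_{m(\nu)}$. Here $K$ is any finite number that does not depend on $d$. A query may be any measurable function of the answers received earlier at $\nu$ or at visits preceding $\nu$. The output may depend on all answers.

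This covers any first-order local solver, momentum, control variates and nonlinear aggregation, with messages of any size.

**Definition 1.** Run the algorithm with the same seed on two independent schedules, and let $w,w'$ be the outputs. Let $\mathcal S$ be the event that both are $\varepsilon$-stationary. The algorithm is *$(\varepsilon,\delta)$-order-insensitive* if, on every instance of the class,
$$\Pr\big(\mathcal S\text{ and }\|w-w'\|\le\delta\big)\ge\tfrac12 .$$

### 3.2 Trajectory Refinement

Gradient descent, $y_0=0$ and $y_{t+1}=y_t-\nabla\mathcal L(y_t)/L$, does not depend on any order. Our algorithm approximates its whole trajectory at once.

Set $N=\lceil32T\rceil$, $k=\lfloor\sqrt M\rfloor$ and $x_0=\dots=x_{N-1}=0$. One *sweep* uses two rounds of a single chain.

1. In the first round, accumulate $g_s=\nabla\mathcal L(x_s)$ for all $s<N$.
2. In the second round, cut the first $k^2$ clients of the order into consecutive batches $I_1,\dots,I_k$ of size $k$. For every $t<N$ simultaneously, start from $u=x_{\max(t-k,0)}$. At batch $I_i$, put $s=t-k+i-1$ and, if $s\ge0$, update
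$$u\leftarrow u-\tfrac1L\big(g_s+\nabla\mathcal L_{I_i}(u)-\nabla\mathcal L_{I_i}(x_s)\big).\tag{1}$$
3. At the end of the round, replace each $x_t$ by its final $u$.

After the last sweep, output $x_\tau$, where $\tau$ is uniform on $\{0,\dots,N-1\}$ and is drawn from the seed.

### 3.3 Round Complexity Analysis

**Theorem 1.** *Let $T\ge C$ and $e^{-T}\sqrt{\mathcal B/L}\le\delta\le c\sqrt{\mathcal B/L}$. For both SFL and SPFL schedules, the least number of rounds that admits an $(\varepsilon,\delta)$-order-insensitive algorithm on $\mathcal F(L,\mathcal B)$ is*
$$\Theta\Big(1+\frac{L\mathcal B}{\varepsilon^2\log M}\Big).$$

The lower bound holds in a stronger and more general form. A *route* is a sequence of visits $\nu_1\prec\dots\prec\nu_j$. It *spells* the word $(m(\nu_1),\dots,m(\nu_j))$. The *reach* of a schedule law is
$$D=\sup_{a\in[M]^{\mathbb N}}\mathbb E\big[\text{length of the longest prefix of }a\text{ spelled by a route}\big].$$
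An SFL schedule contains routes of length $MR$. Its reach is only $O(R)$, because the word is fixed before the order is drawn.

**Theorem 2.** *Let $T\ge C$. For every schedule law and every algorithm, there is an instance in $\mathcal F(L,\mathcal B)$ such that:*

1. *$\|\nabla\mathcal L_m-\nabla\mathcal L\|^2\le CL\mathcal B$ everywhere;*
2. *every $\varepsilon$-stationary point has norm at least $c\sqrt{\mathcal B/L}$;*
3. *the outputs of the two runs satisfy*
$$\mathbb E\left[\frac{|\langle w,w'\rangle|}{\|w\|\,\|w'\|}\,\mathbf 1_{\mathcal S}\right]\le C\sqrt{\frac{(1+D)\log M}{T}} .\tag{2}$$

The instance meets Assumptions 2–4 of [1] with $\sigma=\beta=0$ and $\zeta^2=CL\mathcal B$. Dimension-free guarantees of the kind proved there are therefore subject to (2).

**Corollary 1.** *Let $T\ge C$ and $\delta\le c\sqrt{\mathcal B/L}$. With $W$ orders per round, every $(\varepsilon,\delta)$-order-insensitive algorithm needs*
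$$R=\Omega\Big(\frac{T}{\log M\,\log 2W}\Big).$$
*If SFL or SPFL reuses one random permutation in all rounds, it needs $R=\Omega(T/\log M)$.*

**Theorem 3.** *The following upper bounds hold, where $\tilde O$ hides logarithmic factors.*

***Strongly convex:*** *If $\mathcal L$ is $\mu$-strongly convex, then $\tilde O\big(1+L/(\mu M^{1/3})\big)$ SFL rounds suffice for $(\varepsilon,\delta)$-order-insensitivity.*

***General convex:*** *If $\mathcal L$ is convex and has a minimizer of norm at most $\mathcal A$, then $\tilde O\big(1+L\mathcal A/(\varepsilon M^{1/3})\big)$ SFL rounds suffice.*

***Non-convex:*** *If sensitivity is tolerated, then $O(1+T/M^{1/3})$ SFL rounds find an $\varepsilon$-stationary point with probability at least $3/4$. For an integer $1\le k\le M^{1/3}$ and $W\ge k^{k^2}$ independent orders, $O(1+T/k)$ rounds suffice for $(\varepsilon,0)$-order-insensitivity.*

Thus, for fixed $a\in(0,1/3]$ and large $T$, an order-insensitive speed-up of $M^a$ requires $\log W=\Omega(M^a/\log M)$. It is attained with $\log W=O(M^{2a}\log M)$.

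**Table 1:** Rounds needed in the non-convex case.

| Schedule | Requirement on the output | Rounds |
|---|---|---|
| PFL | stationary | $\Theta(T)$ |
| SFL or SPFL | stationary | $O(1+T/M^{1/3})$ |
| SFL or SPFL | stationary and order-insensitive | $\Theta(1+T/\log M)$ |
| $W$ orders | stationary and order-insensitive | $\Omega(T/(\log M\log 2W))$ |

### 3.4 Idea of the Lower Bound

The hard model has $\Theta(T)$ layers. Each layer is driven by the tensor square of the previous layer and by a vector $e_0+e_m$ that records the client. The coordinates of layer $t$ are therefore labelings of a binary tree of height $t$.

Averaging over clients can almost erase the record at one node. A fraction $1/(M+1)$ of the squared norm always survives, and $\log_2M$ levels of the tree contain about $M$ nodes. Some path therefore carries a client's name every $O(\log M)$ levels. A second run can overlap with the first only if its own schedule visits these clients in the same sequence.

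## 4 Communication Cost Analysis

Trajectory Refinement makes $M$ visits per round, compared with $M^2$ for SPFL. Each visit uses $O(T)$ gradients and a message of $O(T)$ vectors. It is optimal in rounds, and we do not claim that it is optimal in bits. The lower bound charges nothing for local work or message size, so increasing either cannot circumvent it.

## 5 Conclusion

On non-convex problems, the polynomial advantage of sequential training is tied to its dependence on the order. Removing that dependence leaves a logarithmic advantage, and aggregating all starting clients improves it by at most a constant factor. A method that achieves both goals must use further structure, such as convexity, low dimension or control over the order.

# Appendix

## A Technical Lemmas

### A.1 Reach

**Lemma 1.** *SFL and SPFL have $D\le3R$, or $D\le13R$ if one permutation is reused in all rounds. With $W$ orders, $D\le(3+\log_2W)R$.*

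*Proof.* Fix a word, and let $j_r$ be the length of its longest prefix spelled in the first $r$ rounds. If $j_{r+1}\ge j_r+i$, then the $i$ letters after position $j_r$ are spelled within one chain of round $r+1$. These letters must be distinct, and they are determined by the earlier rounds.

Given $i$ distinct clients occur in a given order in some cyclic shift with probability $1/(i-1)!$. They do so in one of $W$ uniform permutations with probability at most $\min(1,W2^{1-i})$. Summing over $i\ge1$ bounds $\mathbb E[j_{r+1}-j_r]$ by $e$ and by $3+\log_2W$, respectively. SFL is a sub-schedule of SPFL.

Now let one permutation be reused. Cut the first $2iR$ letters into $2R$ consecutive groups of length $i$. If a route spells all these letters, at least half of the groups lie within a single round and so are in cyclic order. By Markov's inequality this has probability at most $2/(i-1)!$. Hence $D\le2R(1+2e)\le13R$. ∎

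### A.2 Flattening Near Invariant Subspaces

An exact oracle can leak information through arbitrarily small components of a query. The next lemma removes this leak. The subspaces need not be orthogonal to each other.

**Lemma 2.** *Let $F$ have an $\ell$-Lipschitz gradient on a Euclidean space. Let $\mathcal V$ be a finite family of subspaces with $\nabla F(V)\subseteq V$ for each $V\in\mathcal V$. Then there are $\alpha>0$ and a function $\tilde F$ with a $2\ell$-Lipschitz gradient such that $|\tilde F-F|\le1$, $\|\nabla\tilde F-\nabla F\|\le1$, and*
$$\tilde F(x)=\tilde F(P_Vx)\quad\text{whenever }V\in\mathcal V\text{ and }\operatorname{dist}(x,V)<\alpha.\tag{3}$$

*Proof.* Close $\mathcal V$ under intersections, which preserves invariance. Process its members in order of nondecreasing dimension. We maintain that every member is invariant under the gradient of the current function, and that (3) holds for the processed members with some radius $\alpha$. Write $F$ for the current function, $\ell'$ for its smoothness constant, and $V$ for the next member.

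For $\theta\in(0,1]$ and $\beta>0$, choose a smooth $\chi:[0,\infty)\to[0,1]$ that vanishes near $0$, equals $1$ on $[\beta,\infty)$, and satisfies
$$r|\chi'(r)|+r^2|\chi''(r)|\le\theta .$$
A fixed smooth step applied to a small multiple of $\log(r/\beta)$ has these properties. For $x=y+z$ with $y\in V$ and $z\perp V$, put $Q(x)=y+\chi(\|z\|)z$. We replace $F$ by $F\circ Q$, which satisfies (3) near $V$.

*Smoothness.* We have
$$DQ=P_V+\chi P_{V^\perp}+\chi'\,zz^\top/\|z\|,\qquad\|DQ\|\le1+\theta .$$
The second derivative of $Q$ vanishes near $V$, takes values in $V^\perp$, and has norm at most $4\theta/\|z\|$. Since $\nabla F(y)\in V$,
$$\|P_{V^\perp}\nabla F(Q(x))\|\le\ell'\|z\|.$$
It follows that $\nabla(F\circ Q)$ is $((1+\theta)^2+4\theta)\ell'$-Lipschitz. The function changes only where $\|z\|<\beta$. There its gradient changes by at most $3\ell'\beta$ and its value by at most $\ell'\beta^2$.

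*Members $V'\supseteq V$.* For $x\in V'$ we have $Q(x)\in V'$ and $DQ(x)V'\subseteq V'$, so invariance is preserved. None of these members was processed earlier.

*Members $V'\not\supseteq V$.* The intersection $V\cap V'$ has smaller dimension than $V$, so it was processed earlier. The map $Q$ preserves the projection onto it and does not increase the distance to it. By (3), $F\circ Q=F$ within distance $\alpha$ of $V\cap V'$.

By equivalence of norms on the quotient by $V\cap V'$, there is $\kappa$ such that
$$\operatorname{dist}(x,V\cap V')\le\kappa\big(\operatorname{dist}(x,V)+\operatorname{dist}(x,V')\big).$$
Take $\beta<\alpha/(2\kappa)$. A point within $\beta$ of $V'$ is then either fixed by $Q$ or within $\alpha$ of $V\cap V'$. Thus $F$ is unchanged near $V'$, and both maintained properties persist with a smaller radius.

Finally, choose $\theta$ so that $((1+\theta)^2+4\theta)^{|\mathcal V|}\le2$. Choose each $\beta$ small enough that the total changes are at most $1$. ∎

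### A.3 Histories and Their Overlap

Let $e_0,\dots,e_M$ be the standard basis of $\mathbb R^{M+1}$, and put $v_m=e_0+e_m$. Define
$$H_0=\mathbb R,\qquad H_t=H_{t-1}\otimes H_{t-1}\otimes\mathbb R^{M+1}.$$
Thus $H_t$ has one factor $\mathbb R^{M+1}$ for each node of the complete binary tree $\mathcal T_t$. The leaves of this tree have height $1$ and its root has height $t$.

A *history* is a map $\psi:\mathcal T_t\to S$ such that $\psi(\text{child})\prec\psi(\text{parent})$, and the client $m(\psi(u))$ has the same parity as the height of $u$. Its vector is $\bigotimes_uv_{m(\psi(u))}$. Let $V_t(S)$ be the span of all history vectors, and let $\Pi_t$ be the orthogonal projection onto it.

**Lemma 3.** *For every fixed $z\in H_t$,*
$$\mathbb E_S\|\Pi_tz\|^2\le\frac{C(1+D)\log M}{t}\,\|z\|^2 .$$

*Proof.* Let $H_*=\operatorname{span}\{v_m\}=(e_0-e_1-\dots-e_M)^\perp$. The projection of $e_0$ onto $H_*$ has squared norm $M/(M+1)$. Since $V_t(S)\subseteq H_*^{\otimes\mathcal T_t}$, we may assume that $z$ is a unit vector in $H_*^{\otimes\mathcal T_t}$.

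The coordinates of $z$ are indexed by labelings $a:\mathcal T_t\to\{0,\dots,M\}$. Draw $a$ with probability $z_a^2$, independently of $S$. Call $a$ *feasible* if, on every path from a leaf to the root, its nonzero labels form a word spelled by a route of $S$. Every history vector is supported on feasible labelings. Hence
$$\mathbb E_S\|\Pi_tz\|^2\le\Pr(a\text{ is feasible}).$$

Let $\mathcal K$ be a set of at least $M+1$ nodes, and fix all labels outside it. The corresponding slice of $z$ lies in $H_*^{\otimes\mathcal K}$. By Cauchy–Schwarz,
$$\Pr(a=0\text{ on }\mathcal K\mid\text{labels outside }\mathcal K)\le\Big(\frac M{M+1}\Big)^{|\mathcal K|}\le\frac12.\tag{4}$$

Put $h=\lceil\log_2(M+2)\rceil$ and $J=\lfloor t/h\rfloor$. The lemma is trivial if $J=0$. Otherwise, build a path downward from the root by repeating the following step $J$ times. Inspect the top $h$ levels of the current node's subtree, and extend the path through these levels. If one of the inspected nodes has a nonzero label, pass through such a node. Break ties by a fixed rule, and at the end continue to a leaf.

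Each inspected set has $2^h-1\ge M+1$ nodes. It is determined by the labels inspected earlier, which lie outside it. By (4), the number of nonzero labels on the path stochastically dominates $\operatorname{Bin}(J,1/2)$. By Hoeffding's inequality, it is below $J/4$ with probability at most $e^{-J/8}\le8/J$.

The path depends only on $a$. Given $a$, its word is fixed. By Markov's inequality and the definition of $D$, a fixed word of length at least $J/4$ is spelled with probability at most $4D/J$. Therefore $\Pr(a\text{ is feasible})\le(8+4D)/J$, and $J\ge t/(2h)$ completes the proof. ∎

## B Proof of Theorem 2

### B.1 The Chain

Fix $n\ge1$. Let $E_t$ be the space of symmetric matrices on $H_t$ with the Frobenius norm, and let $E=E_1\oplus\dots\oplus E_n$. For $X=(X_1,\dots,X_n)\in E$, set $X_0=1$. Write $X_t=X_t^+-X_t^-$ for the decomposition into orthogonal positive semidefinite (PSD) parts.

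Fix a smooth $\phi$ with $0\le\phi'\le1$, $\phi(r)=r$ for $r\le1$, and $\phi(r)=2$ for $r\ge3$. On any Euclidean space, let $p(x)=\phi(\|x\|)x/\|x\|$. Then $\|p\|\le2$, $\|Dp\|\le1$ and $\|D^2p\|\le C$.

With $Z_t=p(X_t)$, $Y_m=v_mv_m^\top$ and $\Lambda=40000$, define
$$G_m(X)=12\sum_{\substack{1\le t\le n\\ t\equiv m\ (\mathrm{mod}\ 2)}}\langle Z_t,\ Z_{t-1}\otimes Z_{t-1}\otimes Y_m\rangle,\qquad F_m(X)=\frac\Lambda2\sum_{t=1}^n\|X_t^-\|^2-G_m(X).$$
Let $G$ and $F$ be their averages over $m$.

The terms of $G_m$ involve disjoint sets of layers, and $\|Y_m\|=2$. Hence
$$|G_m|\le192n,\qquad\|\nabla_{X_t}G_m\|\le192,\qquad\|\nabla^2G_m\|_{\rm op}\le C.\tag{5}$$
The function $\frac12\|X_t^-\|^2$ is half the squared distance to the PSD cone, so its gradient $-X_t^-$ is $1$-Lipschitz. Thus $\nabla F_m$ is $C$-Lipschitz.

**Lemma 4.** *If $\|X+\nabla F(X)\|\le2$, then $1\le\|X_t\|\le194$ for every $t$.*

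*Proof.* In layer $t$, the hypothesis gives
$$X_t^+-(1+\Lambda)X_t^-=\nabla_{X_t}G+r_t,\qquad\|r_t\|\le2.\tag{6}$$
By (5) and orthogonality, $\|X_t\|\le194$ and $\|Z_t^-\|\le\|X_t^-\|\le1/200$.

Suppose that $t$ is the first index with $\|X_t\|<1$. Then $\|Z_{t-1}\|\ge1$, and $p$ is the identity near $X_t$. Let $\bar Y_t=\frac1M\sum_{m\equiv t}Y_m$. This matrix is PSD, has norm at most $2$, and has $(0,0)$ entry at least $1/3$.

Consider the unit PSD direction
$$A=Z_{t-1}^+\otimes Z_{t-1}^+\otimes e_0e_0^\top\big/\|Z_{t-1}^+\|^2 .$$
We have
$$\tfrac1{12}\langle\nabla_{X_t}G,A\rangle=\langle A,Z_{t-1}\otimes Z_{t-1}\otimes\bar Y_t\rangle+\langle Z_{t+1},(A\otimes Z_t+Z_t\otimes A)\otimes\bar Y_{t+1}\rangle,$$
where the last term is absent if $t=n$.

The first term is at least $\|Z_{t-1}^+\|^2/3\ge(1-200^{-2})/3$. Inner products of PSD matrices are nonnegative, so the second term is at least
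$$-4\big(\|Z_{t+1}^-\|\,\|Z_t^+\|+\|Z_{t+1}^+\|\,\|Z_t^-\|\big)\ge-0.08 .$$
Thus $\langle\nabla_{X_t}G,A\rangle>3$. On the other hand, (6) gives
$$\langle\nabla_{X_t}G,A\rangle=\langle X_t,A\rangle-\Lambda\langle X_t^-,A\rangle-\langle r_t,A\rangle<3,$$
a contradiction. ∎

### B.2 What a Visit Can Discover

Let $V_t(\nu)$ be the span of the vectors of the histories with $\psi(\text{root})\preceq\nu$, and let $V_0(\nu)=\mathbb R$. Put
$$E(\nu)=\{X\in E:\operatorname{range}X_t\subseteq V_t(\nu)\text{ for all }t\}.$$
Define $E(S)$ in the same way from the spaces $V_t(S)$. If $\nu'\prec\nu$, then $E(\nu')\subseteq E(\nu)\subseteq E(S)$.

**Lemma 5.** *The map $\nabla F_{m(\nu)}$ sends $E(\nu)$ into itself.*

*Proof.* Let $X\in E(\nu)$ and $m=m(\nu)$. The ranges of $X_t^-$ and $Z_t$ lie in the range of $X_t$. The self-adjoint map $Dp(X_t)$ sends a matrix to a linear combination of that matrix and $X_t$. It therefore suffices to differentiate $\langle Z_t,Z_{t-1}\otimes Z_{t-1}\otimes Y_m\rangle$ with respect to $Z_t$ and $Z_{t-1}$, for $t\equiv m$.

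The gradient in $Z_t$ has range in $V_{t-1}(\nu)\otimes V_{t-1}(\nu)\otimes v_m$. For $t=1$, this space lies in $V_1(\nu)$ by definition. For $t>1$, the root of a history spanning $V_{t-1}(\nu)$ has a client of the other parity, so it strictly precedes $\nu$. Any two such histories can be joined under the root $\nu$. Hence the range lies in $V_t(\nu)$.

For the gradient in $Z_{t-1}$, let $P$ project onto $V_{t-1}(\nu)$. Since $V_t(\nu)\subseteq V_{t-1}(\nu)^{\otimes2}\otimes\mathbb R^{M+1}$,
$$Z_t=(P\otimes P\otimes I)\,Z_t\,(P\otimes P\otimes I).$$
The derivatives in directions $A$ and $PAP$ therefore agree for every $A$. So this gradient has range in $V_{t-1}(\nu)$. ∎

### B.3 The Instance

For each $m$, apply Lemma 2 to $F_m$ and to all spaces $E(\nu)$ with $m(\nu)=m$, over all schedules in the support of the law. This gives functions $\tilde F_m$ and a common radius $\alpha\le1$.

Put $b=200\sqrt n$ and $\rho(w)=b\,p(w/b)$. For a linear isometry $U:E\to\mathbb R^d$, define
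$$f_m(w)=\tfrac12\|w\|^2+\tilde F_m(U^\top\rho(w)),\qquad f=\tfrac1M\textstyle\sum_mf_m .$$

By (5) and Lemma 2,
$$\|\nabla\tilde F_m(X)+\Lambda X^-\|\le193\sqrt n.\tag{7}$$
In particular, $\|\nabla\tilde F_m(U^\top\rho(w))\|\le Cb$. Since $\|D\rho\|\le1$ and $\|D^2\rho\|\le C/b$, each $\nabla f_m$ is $\ell$-Lipschitz for an absolute constant $\ell$. We also have
$$f(0)-\inf f\le194n,\qquad\|\nabla f_m-\nabla f\|\le386\sqrt n .$$

Suppose that $\|\nabla f(w)\|\le1$. The vector $D\rho(w)w$ is a nonnegative multiple of $\rho(w)$ and has norm at most $\|w\|$. Also $\langle-X^-,X\rangle\ge0$ for every $X$. Hence (7) gives
$$\|w\|\ge\langle\nabla f(w),w\rangle\ge\|w\|^2-193\sqrt n\,\|w\|.$$
So $\|w\|<b$, and $\rho$ is the identity near $w$. Project $\nabla f(w)$ onto the range of $U$ and onto its complement. With $X=U^\top w$, the first projection gives $\|X+\nabla F(X)\|\le2$. By Lemma 4 and the second projection,
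$$1\le\|X_t\|\le194\ \text{ for all }t,\qquad\|w-UX\|\le1,\qquad\|w\|\ge\sqrt n.\tag{8}$$

Now take $n=\lfloor T/(194\ell)\rfloor$ and
$$\mathcal L_m(w)=\frac{\ell\varepsilon^2}{L}\,f_m\Big(\frac{Lw}{\ell\varepsilon}\Big).$$
This instance belongs to $\mathcal F(L,\mathcal B)$. Its $\varepsilon$-stationary points correspond to the points with $\|\nabla f\|\le1$. Since $n=\Theta(T)$, claims 1 and 2 hold for every $U$. We prove claim 3 in the unscaled coordinates.

### B.4 Hiding the Undiscovered Directions

Draw $U$ uniformly, independently of the seed and the schedules. Let $P_\nu$ project onto $E(\nu)$. Define an *ideal run*, in which the queries at $\nu$ are answered from
$$f^\nu(w)=\tfrac12\|w\|^2+\tilde F_{m(\nu)}(P_\nu U^\top\rho(w)).$$
This function depends on $U$ only through $UP_\nu$. The spaces $E(\nu)$ increase along $\prec$, so every ideal query $w$ at $\nu$ is a function of $(\omega,S,UP_\nu)$.

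Condition on these variables. For a unit vector $x\perp E(\nu)$, the vector $Ux$ is uniform on the unit sphere of a subspace of dimension at least $d-\dim E$. Summing over an orthonormal basis of $E(\nu)^\perp$ gives
$$\mathbb E\|(I-P_\nu)U^\top\rho(w)\|^2\le\frac{4b^2\dim E}{d-\dim E}.$$
The same bound holds for the ideal output, with $E(S)$ in place of $E(\nu)$.

Neither $\alpha$ nor the bound on the number of queries depends on $d$. For large $d$, Markov's inequality and a union bound show that all these norms are below $\alpha$ with probability at least $1-1/n$.

On this event, (3) shows that $f^\nu=f_{m(\nu)}$ in a neighbourhood of every query. By induction over the visits and their queries, the real run equals the ideal run. Thus the real output satisfies
$$\Pr\big(\operatorname{dist}(U^\top\rho(w),E(S))\le1\big)\ge1-1/n.\tag{9}$$

### B.5 The Correlation of Two Runs

Let $w$ be the output on $S$, and let $w'$ be the output on an independent schedule. Put $X=U^\top w$ and $X'=U^\top w'$, and let $\hat X$ be the projection of $X$ onto $E(S)$.

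Suppose that $\mathcal S$ and the event in (9) both occur. Then $\|X-\hat X\|\le1$, $\hat X_t=\Pi_t\hat X_t$ and $\|\hat X_t\|\le194$. By (8),
$$|\langle w,w'\rangle|\le1+194\sqrt n+194\sum_{t=1}^n\|\Pi_tX'_t\|.$$

The pair $(U,w')$ is independent of $S$. Apply Lemma 3 to each column of $X'_t$, and then use Jensen's inequality and (8):
$$\mathbb E\big[\|\Pi_tX'_t\|\,\mathbf 1\{\|\nabla f(w')\|\le1\}\big]\le C\sqrt{(1+D)\log M/t}.$$
Sum over $t$ and divide by $\|w\|\,\|w'\|\ge n$. The failure of the event in (9) adds at most $1/n$. This proves (2) on average over $U$, and hence for some fixed $U$. ∎

For PFL, $V_t(S)=0$ when $t>R$. So (8) and (9) also recover the $\Omega(T)$ bound in Table 1.

## C Proofs of Theorem 1 and Corollary 1

### C.1 Lower Bounds

Use the instance of Theorem 2, and take $\delta$ no larger than the norm bound in claim 2. On $\mathcal S\cap\{\|w-w'\|\le\delta\}$,
$$\langle w,w'\rangle\ge\|w\|\,\|w'\|-\delta^2/2\ge\tfrac12\|w\|\,\|w'\|.$$
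For an order-insensitive algorithm, the left side of (2) is therefore at least $1/4$. This gives $(1+D)\log M\ge cT$. Lemma 1 and $R\ge1$ yield all the stated lower bounds.

### C.2 Upper Bound

If $M<4$, run gradient descent at one step per round and return the iterate with the smallest gradient. Otherwise use Trajectory Refinement, on one chain only in the case of SPFL. Here $k\ge2$, so $M\le k^2+2k\le k^3$.

The descent lemma gives $\sum_t\|\nabla\mathcal L(y_t)\|^2\le2L\mathcal B$. Hence $\|y_t\|\le\sqrt{2t\mathcal B/L}$, and $\|\nabla\mathcal L(y_\tau)\|\le\varepsilon/2$ with probability at least $3/4$.

Before a sweep, let $\epsilon_t=(\mathbb E\|x_t-y_t\|^2)^{1/2}$. We always have $x_0=y_0$, and we set $\epsilon_t=0$ for $t\le0$. One update (1) gives
$$u^+-y_{s+1}=u-y_s-\tfrac1L\big(\nabla\mathcal L_{I_i}(u)-\nabla\mathcal L_{I_i}(y_s)\big)-\tfrac1L\xi,$$
where
$$\xi=\big[\nabla\mathcal L_{I_i}(y_s)-\nabla\mathcal L_{I_i}(x_s)\big]-\big[\nabla\mathcal L(y_s)-\nabla\mathcal L(x_s)\big].$$

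The batch $I_i$ is a uniform $k$-subset, independent of $x_s$, and $y_s$ is deterministic. So $\mathbb E\|\xi\|^2\le L^2\epsilon_s^2/k$. The remaining terms have total norm at most $2\|u-y_s\|$. By Minkowski's inequality, the errors after the sweep satisfy
$$\epsilon_t^+\le2^k\epsilon_{t-k}+k^{-1/2}\sum_{j=1}^k2^{j-1}\epsilon_{t-j}.$$
For $\Phi=\max_t4^{-t}\epsilon_t$, this implies
$$\Phi^+\le\big(2^{-k}+\tfrac12k^{-1/2}\big)\Phi\le k^{-1/2}\Phi\le M^{-1/6}\Phi .$$

Initially $\Phi\le\sqrt{\mathcal B/L}$. After $J$ sweeps, every $\epsilon_t$ is at most $4^NM^{-J/6}\sqrt{\mathcal B/L}$.

Put $\delta'=\min(\delta,\varepsilon/L)$, which is at least $e^{-T}\sqrt{\mathcal B/L}$. Some $J=O(1+T/\log M)$ makes every $\epsilon_t\le\delta'/8$. Each run is then within $\delta'/2$ of $y_\tau$, except with probability $1/16$. The two runs share $\tau$. So with probability at least $1-\frac14-\frac18$, both outputs are $\varepsilon$-stationary and lie within $\delta$ of each other. ∎

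## D Proof of Theorem 3

### D.1 One Epoch

Fix $1\le k\le M^{1/3}$ and $\eta=1/(4L)$. Let $I_1,\dots,I_{k-1}$ be uniformly random disjoint $k$-subsets of the clients. An epoch starts at a point $x_0$ with $g_0=\nabla\mathcal L(x_0)$, and computes
$$x_{i+1}=x_i-\eta g_i\ \ (0\le i<k),\qquad g_i=g_{i-1}+\nabla\mathcal L_{I_i}(x_i)-\nabla\mathcal L_{I_i}(x_{i-1})\ \ (1\le i<k).$$
The next epoch starts at $x_k$. If the $I_i$ are consecutive batches of the order, an epoch takes two SFL rounds.

At step $i$, each client's gradient difference has norm at most $L\eta\|g_{i-1}\|$. Given the past, $I_i$ is uniform among the unused clients, and at most $k^2\le M/k$ clients have been used. The increment of $g_i-\nabla\mathcal L(x_i)$ therefore has conditional variance at most $L^2\eta^2\|g_{i-1}\|^2/k$. Its conditional mean has norm at most $2L\eta\|g_{i-1}\|/k$.

Separating the martingale part from the means gives
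$$\sum_{i<k}\mathbb E\|g_i-\nabla\mathcal L(x_i)\|^2\le(2+8)L^2\eta^2\sum_{i<k}\mathbb E\|g_i\|^2=\tfrac58\sum_{i<k}\mathbb E\|g_i\|^2 .$$
Smoothness gives
$$\mathcal L(x_{i+1})\le\mathcal L(x_i)-\tfrac\eta2\Big(\|\nabla\mathcal L(x_i)\|^2+\tfrac34\|g_i\|^2-\|g_i-\nabla\mathcal L(x_i)\|^2\Big).$$
Sum over $J$ epochs. A uniformly chosen iterate $\hat x$ satisfies
$$\mathbb E\|\nabla\mathcal L(\hat x)\|^2\le\frac{8L\,(\mathcal L(x_0)-\inf\mathcal L)}{Jk}.\tag{10}$$

### D.2 Strongly Convex and General Convex Cases

Take $k=\lfloor M^{1/3}\rfloor$. Strong convexity gives $\|\nabla\mathcal L\|^2\ge2\mu(\mathcal L-\inf\mathcal L)$. By (10), the expected gap halves once $Jk\ge8L/\mu$.

Restart from $\hat x$ a logarithmic number of times. With probability at least $3/4$, each run then ends within $\frac12\min(\delta,\varepsilon/L)$ of the unique minimizer. This proves the strongly convex case.

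In the general convex case, add $\mu\|w\|^2/2$ to every client, with $\mu=\varepsilon/(2\mathcal A)$. The regularized minimizer has norm at most $\mathcal A$, so $\|\nabla\mathcal L\|\le\varepsilon/2$ there. The same argument applies.

### D.3 Non-Convex Case

Taking $k=\lfloor M^{1/3}\rfloor$ and $J=\lceil32T/k\rceil$ in (10) proves the first claim.

For the second claim, use the given $k$ and $J=\lceil32T/k\rceil$. Draw all batches and the output index from the seed. A uniform permutation lists $I_1,\dots,I_{k-1}$ one after another, possibly with other clients in between, with probability at least $k^{-k^2}$. So one of the $W$ chains can execute the epoch with probability at least $1/2$. If none can, wait for the next round.

An epoch takes at most three rounds in expectation. By Markov's inequality, a run finishes within $24J$ rounds with probability at least $7/8$. The result of a finished run depends only on the seed and the instance. With probability at least $1-\frac18-\frac18-\frac14=\frac12$, both runs finish and return the same $\varepsilon$-stationary point. ∎

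## E Limitation

- **Dimension.** The hard instance has an extremely large dimension. It rules out dimension-free guarantees, and leaves the complexity in a given moderate dimension open.
- **Measure of sensitivity.** As in [4, 5], we compare model parameters. Two distant models can still have similar accuracy.
- **Control of the order.** The order is external to the algorithm. A system that can impose the same order on every run does not face this problem.
- **Access to clients.** Clients are accessed through their objectives. Auxiliary losses that use further information about local data, such as GLAM in [1], are outside the model.
- **Tightness.** Theorem 1 is tight up to constants. Its upper bound uses exact gradients and fresh orders, and its lower bound uses heterogeneity $\zeta^2$ of order $L\mathcal B$. We do not claim that the exponent $1/3$ or the dependence on $W$ is optimal.
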